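# An Exact Progressive Hedging Based Branch-and-Bound Algorithm with Dimension-Free Smoothed Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact solution of mixed-integer stochastic convex programs on balanced trees with $S$ scenarios and $m$ binary variables per scenario. The costs of the binary variables are independently perturbed, with densities of total variation at most $\phi$. For each binary assignment, the scenario costs are convex and $L$-Lipschitz. Suppose that the first-stage cost is $\mu$-strongly convex and that later stages pass on only binary decisions. We give a branch-and-bound algorithm, based on finite runs of Progressive Hedging, that returns a certified optimal binary policy. With probability at least $1-1/S$ it solves $S^{O(\kappa\log\kappa\,(m+\log\kappa))}$ convex subproblems, where $\kappa=\max\{2,m\phi L^2/\mu\}$, whatever the number of continuous variables. Already for $m=1$, every method that accesses the first-stage cost through convex subproblems needs $S^{\Omega(\kappa)}$ of them. If bounded domains replace strong convexity and the other parameters are fixed, the two-stage complexity is $\exp(S^{2/3+o(1)})$. If bounded continuous decisions are allowed at every stage, it is subexponential in $S$ for each fixed horizon, and superpolynomial for three stages even under strong convexity.

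**Keywords.** mixed-integer stochastic convex programming; progressive hedging; branch-and-bound; smoothed analysis.

## 1. Introduction

Many planning models commit to continuous quantities, such as capacities or inventories, before demand is known, and then operate the system through on/off decisions. With $S$ scenarios and $m$ binary variables in each, the resulting mixed-integer stochastic convex program (MISCP) has up to $2^{mS}$ binary assignments. The continuous decisions tie these assignments together, so they cannot be searched one scenario at a time.

The usual remedy is to partition or approximate in the space of the linking variables. Carøe and Schultz (1999) branch on first-stage variables. Ahmed et al. (2004) obtain a finite algorithm for pure integer recourse by branching on tender variables. The methods of van der Laan and Romeijnders (2024) and Zhang and Jiang (2026) converge to the optimal value with general mixed-integer first stages. Where complexity bounds are known, they depend heavily on the dimension of the linking space. The iteration bounds of Zhang and Sun (2022) are exponential in the state dimension, and block-structured integer programming treats the number of first-stage variables as a fixed parameter (see Ligthart, 2026).

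Atakan and Sen (2018) asked how far the tools of stochastic *convex* programming can be carried into this setting. Their PH-BAB framework solves convex nodal relaxations partially, by the Progressive Hedging (PH) algorithm of Rockafellar and Wets (1991). With partial solves, they prove finite termination when the first stage is purely binary. For continuous first-stage variables their guarantee is asymptotic, and they observe that continuous branching would be needed to extend their specialized method. They give no bound on the size of the tree beyond finiteness.

Good bounds on branch-and-bound trees are known for random data. Building on Dyer and Frieze (1989), Dey et al. (2023) obtain polynomial trees for random packing problems with a fixed number of constraints. Dey et al. (2026) obtain quasi-polynomial branch-and-price trees for random two-stage packing programs in which all variables are binary. We know of no polynomial bound for exact solution that allows arbitrary convex data and an unrestricted number of continuous linking variables. This leads to the following question:

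> *When can an MISCP with arbitrarily many continuous linking variables be solved exactly through polynomially many convex subproblems?*

We will see that in the worst case it cannot. We therefore use smoothed analysis (Spielman and Teng, 2004; Beier and Vöcking, 2006), in which only the costs of the binary variables are random.

Consider a *balanced* scenario tree, such as conditional sampling produces. Stage $t=1\dots T$ has $N_t$ vertices, each of probability $p_v=1/N_t$, with $N_1=1$ and $N_T=S\ge2$. We reserve the word *node* for the branch-and-bound tree. A vertex $v$ of stage $t$ carries a decision $y_v\in\{0,1\}^{m_t}$, and $m=\sum_t m_t\ge1$. For a binary policy $Y=(y_v)$, let $Y_s\in\{0,1\}^m$ list the decisions along scenario $s$. The feasible policies form the set $\mathcal Y=\{Y\mid Y_s\in C_s\ \forall s\}$, where the sets $C_s\subseteq\{0,1\}^m$ are arbitrary. We assume $\mathcal Y\neq\emptyset$. Our main problem is

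$$
z^\star=\min_{x\in\mathbb R^d,\;Y\in\mathcal Y}F(x,Y),\qquad F(x,Y)=g(x)+\frac1S\sum_{s=1}^S f_s(x,Y_s)+\sum_v p_v\langle c_v,y_v\rangle . \tag{$\mathcal P$}
$$

Here $x$ is the continuous first-stage decision. Continuous recourse variables that do not affect later stages are minimized out inside $f_s$. For $T=2$ this places no restriction on the recourse variables. We write $z(Y)=\min_xF(x,Y)$, and $\operatorname{dist}(Y,Y')$ for the fraction of scenarios with $Y_s\ne Y'_s$. All norms are Euclidean.

**A1.** The function $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is closed, proper and $\mu$-strongly convex.

**A2.** For each $s$ and $y\in C_s$, the function $f_s(\cdot,y)$ is convex and $L$-Lipschitz on $\mathbb R^d$.

**A3.** The entries of $c=(c_v)$ are independent, and each has a density whose total variation on $\mathbb R$ is at most $\phi$.

First-stage constraints are part of $g$. Assumption **A2** requires complete recourse for each binary assignment, as in models that penalize capacity overflow. It excludes hard constraints between $x$ and $Y$. Assumption **A3** holds for unimodal densities bounded by $\phi/2$. For example, adding uniform noise on $[-1/\phi,1/\phi]$ to arbitrary costs gives **A3** and changes no objective value by more than $m/\phi$. Total variation conditions appear, for a different purpose, in Romeijnders et al. (2016). The algorithm sees $c$ and must solve the realized instance.

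A *convex subproblem* is the minimization of $g$ or of one $f_s(\cdot,y)$ with added linear and proximal terms, an evaluation of one of these functions, or a subgradient computation for $f_s(\cdot,y)$. We assume exact real arithmetic. With $\kappa=\max\{2,m\phi L^2/\mu\}$, our contributions are as follows.

- Under **A1–A3**, a deterministic PH-based algorithm returns a certified optimal binary policy for $\mathcal P$. With probability at least $1-1/S$, it uses $S^{O(\kappa\log\kappa\,(m+\log\kappa))}$ convex subproblems (Theorem 2). For fixed $m$ and $\kappa$, this is polynomial in $S$ and independent of $d$. Finite convergence of PH is not assumed.

- For $m=1$, the exponent is optimal up to a factor $O(\log^2\kappa)$ among methods that access $g$ through convex programs. Without the perturbation, $2^{\Omega(S)}$ such programs are necessary (Theorem 4).

- With bounded continuous decisions at every stage, Lipschitz scenario costs and no strong convexity, $\exp(O(S^{1-\gamma_T}\log S))$ convex programs suffice with high probability. Here $\gamma_T>0$, and all parameters other than $S$ and the dimensions are fixed (Theorem 3). The two-stage exponent $2/3$ is optimal. For three stages, no polynomial bound holds even under strong convexity (Theorem 4).

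- The upper bounds rest on an isolation theorem that holds for all $x$ simultaneously (Theorem 1). It needs no convexity.

In §2 we describe what a finite run of PH delivers. In §3 we prove the isolation theorem. The main algorithm is developed in §4, and §5 treats continuous decisions at all stages. Lower bounds are given in §6, and §7 concludes.

## 2. Progressive Hedging

**The Algorithm.** For a convex problem $\min_x\mathbb E[f_s(x)]$, iteration $i$ of PH with penalty $\nu>0$ is

$$
x_s^i=\arg\min_x\Big\{f_s(x)+\langle\lambda_s^{i-1},x\rangle+\tfrac\nu2\|x-\hat x^{i-1}\|^2\Big\},\quad
\hat x^i=\mathbb E[x_s^i],\quad
\lambda_s^i=\lambda_s^{i-1}+\nu(x_s^i-\hat x^i).
$$

We start from $\lambda^0=0$, so that $\mathbb E[\lambda^i_s]=0$ throughout.

**Partial Solves.** We apply PH only with the binary policy held fixed, and we stop it early. The next statement follows from the standard proximal point argument of Rockafellar and Wets (1991).

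**Proposition 1.** *Let $G$ be closed, proper and $\nu$-strongly convex, let $f_1\dots f_S$ be convex and $L$-Lipschitz, and let $\varepsilon>0$. After $O(1+L^4/(\nu\varepsilon)^2)$ PH iterations, one obtains a point $x$, vectors $\xi_s$ with $\|\xi_s\|\le L$ and average $\bar\xi$, and numbers $\varepsilon_s\ge0$ with average at most $\varepsilon$, such that*

$$
-\bar\xi\in\partial G(x),\qquad f_s(x')\ge f_s(x)+\langle\xi_s,x'-x\rangle-\varepsilon_s\quad\forall x',\ \forall s. \tag{1}
$$

*In particular, $x$ minimizes $G+\frac1S\sum_sf_s$ to within $\varepsilon$.*

*Proof.* Treat $f_0=G$ as an extra scenario of probability $1/2$, and give each other scenario probability $1/(2S)$. Start from $\hat x^0=\arg\min G$. Let $x^\circ$ be the minimizer of the problem. By the subdifferential sum rule, there are multipliers with $-\lambda_s^\circ\in\partial f_s(x^\circ)$ and $\mathbb E[\lambda_s^\circ]=0$. All of them have norm at most $L$, and strong convexity gives $\|\hat x^0-x^\circ\|\le L/\nu$.

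Optimality of $x_s^i$ gives $\xi_s^i:=-\lambda_s^i-\nu(\hat x^i-\hat x^{i-1})\in\partial f_s(x_s^i)$. Put $w^i=(\hat x^i,\lambda^i/\nu)$ and $w^\circ=(x^\circ,\lambda^\circ/\nu)$, with the probability-weighted norm on the second component. The monotonicity inequality $\mathbb E\langle\xi_s^i+\lambda_s^\circ,x_s^i-x^\circ\rangle\ge0$ is equivalent to $\langle w^i-w^\circ,w^i-w^{i-1}\rangle\le0$. Hence

$$
\sum_{i\ge1}\Big(\|\hat x^i-\hat x^{i-1}\|^2+\mathbb E\|x_s^i-\hat x^i\|^2\Big)\le\|w^0-w^\circ\|^2\le 2L^2/\nu^2 .
$$

Let $\eta=\varepsilon/(8L)$, and stop at the first $i$ whose summand is at most $\eta^2$. Set $\xi_s=\xi_s^i$, and let $x$ minimize $G+\langle\bar\xi,\cdot\rangle$, where $\bar\xi$ averages over $s\ge1$.

Since $\xi_0+\bar\xi=-2\nu(\hat x^i-\hat x^{i-1})$, we have $\|x-x_0^i\|\le2\eta$. The average of $\|x_s^i-x_0^i\|$ over $s\ge1$ is at most $2\mathbb E\|x_s^i-\hat x^i\|\le2\eta$. The numbers $\varepsilon_s=f_s(x)-f_s(x_s^i)-\langle\xi_s,x-x_s^i\rangle$ satisfy (1) and lie in $[0,2L\|x-x_s^i\|]$. Their average is therefore at most $8L\eta=\varepsilon$. The last claim follows by averaging (1). ∎

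## 3. Near-Optimal Policies under Perturbed Costs

Isolation lemmas bound the probability that the best few solutions of a perturbed problem are nearly tied (Beier and Vöcking, 2006; Röglin and Teng, 2009). We must control near-ties at points $x$ that the algorithm chooses after seeing $c$. A union bound over $x$ would bring the dimension back.

We bound instead a single integral that measures the whole set of near-optimal solutions. It is a weighted form of $\int\sup_{\zeta\in K}\gamma(w-\zeta)\,dw$, where $\gamma$ is the standard Gaussian density. For convex $K$, this is a rescaled Wills functional (Vitale, 1996; Mourtada, 2023).

**Proposition 2.** *Let $\mathcal Z\subseteq\prod_{i=1}^n[0,a_i]$ be finite and nonempty, let $\Phi:\mathcal Z\to\mathbb R$ be arbitrary, and let $c\in\mathbb R^n$ satisfy **A3**. Let $\operatorname{gap}(\zeta)$ be the excess of $\Phi(\zeta)+\langle c,\zeta\rangle$ over its minimum on $\mathcal Z$. For $\tau>0$, define*

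$$
W=\int_{\mathbb R^n}\max_{\zeta\in\mathcal Z}\ \gamma(w-\zeta)\exp\big(-\operatorname{gap}(\zeta)/\tau\big)\,dw .
$$

*Then $\mathbb E[W]\le\prod_i(1+\phi\tau a_i/2)$.*

*Proof.* Let $\hat\Phi$ be the convex envelope of $\Phi$ on $\operatorname{conv}\mathcal Z$. For $u\in\mathbb R^n$, let $\zeta_u$ minimize $\hat\Phi+\langle u,\cdot\rangle+\frac\tau2\|\cdot\|^2$, and put $\pi(u)=u+\tau\zeta_u$. The map $\pi$ is continuous and does not depend on $c$. The point $\zeta_u$ also minimizes $\hat\Phi+\langle\pi(u),\cdot\rangle$. Thus, for every $\zeta\in\mathcal Z$,

$$
\operatorname{gap}(\zeta)\ge\hat\Phi(\zeta)-\hat\Phi(\zeta_u)+\langle c,\zeta-\zeta_u\rangle\ge\langle c-\pi(u),\zeta-\zeta_u\rangle .
$$

Since $c-u-\tau\zeta=(c-\pi(u))-\tau(\zeta-\zeta_u)$, it follows that

$$
\|c-u-\tau\zeta\|^2+2\tau\operatorname{gap}(\zeta)\ge\|c-\pi(u)\|^2 .
$$

The substitution $w=(c-u)/\tau$ now gives $W\le\int\gamma_\tau(c-\pi(u))\,du$, where $\gamma_\tau$ is the density of $N(0,\tau^2I)$.

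Let $h_i$ be the density of $c_i$ convolved with $N(0,\tau^2)$. By Tonelli's theorem and independence, $\mathbb E[W]\le\int\prod_ih_i(\pi_i(u))\,du$. As $\pi_i(u)\in[u_i,u_i+\tau a_i]$,

$$
h_i(\pi_i(u))\le h_i(u_i)+\int_{u_i}^{u_i+\tau a_i}(h_i')_+ .
$$

The right side depends only on $u_i$. Convolution does not increase total variation, so $\int_{\mathbb R}(h_i')_+\le\phi/2$. The right side therefore integrates to at most $1+\phi\tau a_i/2$. ∎

Two policies that are good at the same $x$ can be recombined, subtree by subtree, into a whole cube of good policies. Such a cube makes $W$ large. This gives the following growth property.

**Theorem 1.** *Assume **A3**, and let $g$ and $f_s$ be any functions for which $z(Y)$ is finite on $\mathcal Y$. Let $\ell>0$. With probability at least $1-S\exp(-\ell)$, the following holds for all $x$ and all $Y,Y'\in\mathcal Y$. If $\theta=\operatorname{dist}(Y,Y')$, and $Y$ and $Y'$ differ only at vertices with $p_v\le\theta/(16\ell)$, then*

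$$
F(x,Y)+F(x,Y')-2z^\star\ \ge\ \frac{\theta^2}{64\,m\phi}. \tag{2}
$$

*Proof.* The case $\theta=0$ is trivial. Fix $\theta\in\{1/S,2/S,\dots,1\}$, and set $p=\theta/(16\ell)$ and $\tau=\theta/(8m\phi)$. Represent a policy by $\zeta=(p_vy_v/p)_v$. Then $z(Y)/p=\Phi(\zeta)+\langle c,\zeta\rangle$ with $\Phi$ independent of $c$, and the sides of the enclosing box sum to $m/p$. By Proposition 2 and Markov's inequality,

$$
\ln W\le\frac{m\phi\tau}{2p}+\ell=\frac{\theta}{8p} \tag{3}
$$

except with probability $\exp(-\ell)$. Assume that (3) holds for all $S$ values of $\theta$.

Take $x,Y,Y'$ as in the statement. Let $\Gamma$ be the left side of (2), which we may assume finite. Let $D$ be the set of vertices at which $Y$ and $Y'$ differ while agreeing at all ancestors. The subtrees rooted in $D$ are disjoint, and $\sum_{v\in D}p_v=\theta$.

For $B\subseteq D$, let $Y^B$ follow $Y'$ on the subtrees rooted in $B$ and follow $Y$ elsewhere. Each $Y^B$ is feasible, and

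$$
F(x,Y^B)+F(x,Y^{D\setminus B})=F(x,Y)+F(x,Y').
$$

Hence $z(Y^B)\le z^\star+\Gamma$ for every $B$.

These policies are represented by points $\zeta^0+\sum_{v\in B}\delta_v$. The vectors $\delta_v$ have disjoint supports, and $\|\delta_v\|\ge p_v/p$. Restrict the maximum in $W$ to these points, and integrate in an orthonormal basis containing the directions $\delta_v$. With $\Psi$ the standard normal distribution function, we get

$$
W\ge\exp\Big(-\frac{\Gamma}{p\tau}\Big)\prod_{v\in D}2\Psi\Big(\frac{p_v}{2p}\Big).
$$

The function $a\mapsto\ln(2\Psi(a/2))$ is concave, vanishes at $0$, and exceeds $1/4$ at $1$. It is thus at least $a/4$ on $[0,1]$. Since $p_v\le p$ on $D$, we obtain $\ln W\ge\theta/(4p)-\Gamma/(p\tau)$. Comparison with (3) gives $\Gamma\ge\theta\tau/8$, which is (2). ∎

## 4. PH with Branch and Bound for Continuous First-Stage Variables

Throughout this section **A1** and **A2** hold. A tree is built for an integer parameter $k\ge8$, and we set

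$$
\rho=k\mu,\qquad \ell=\ln(2S^2),\qquad R_t=\frac{256\,\ell L}{\mu N_t},\qquad \varepsilon_0=\frac{L^2}{\mu S^2}.
$$

A node $\sigma=(u,R,\mathcal Y_\sigma)$ represents the pairs $(x,Y)$ with $\|x-u\|\le R$ and $Y\in\mathcal Y_\sigma$. The nonempty set $\mathcal Y_\sigma\subseteq\mathcal Y$ is obtained by fixing the binary variables of some initial stages. We write $j$ for the first stage with unfixed binary variables. If there is none, the node is a *candidate* and is not processed. The root is $(\arg\min g,R_1,\mathcal Y)$. It contains every optimal solution, because each $F(\cdot,Y)$ is minimized within distance $L/\mu$ of $\arg\min g$.

The algorithm shrinks the ball until few vertices of stage $j$ remain in doubt, and then enumerates their values. Covering a ball by smaller ones would require a number of children that grows with $d$. We cover only the part that can contain an optimal solution, using a few differences of scenario subgradients. Locating a high-dimensional optimum through a short sequence of guesses is familiar from core-set methods (Bădoiu et al., 2002). Here the sequence has length of order $k\log S$, so the number of options per guess must be independent of both $d$ and $S$.

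We first compute a reference solution for the node.

**Proposition 3.** *Let $\varepsilon>0$ and $G=g+\frac\rho2\|\cdot-u\|^2$. With at most $2+4L^2/(\rho\varepsilon)$ applications of Proposition 1 at accuracy $\varepsilon/2$, one finds $\bar Y\in\mathcal Y_\sigma$ and $x,\xi_s,\varepsilon_s$ that satisfy (1) for the functions $f_s(\cdot,\bar Y_s)$, together with*

$$
F(x,\bar Y)\le F(x,Y)+\varepsilon\qquad\forall Y\in\mathcal Y_\sigma. \tag{4}
$$

*Proof.* Start from any $\bar Y\in\mathcal Y_\sigma$ and apply Proposition 1 with $\nu=\rho$. If (4) fails, replace $\bar Y$ by a minimizer of $F(x,\cdot)$ over $\mathcal Y_\sigma$, and repeat.

Let $P(Y)=\min_{x'}\{F(x',Y)+\frac\rho2\|x'-u\|^2\}$. Each replacement lowers $P(\bar Y)$ by more than $\varepsilon/2$. By (1), **A2** and the strong convexity of $G$, every $Y$ satisfies

$$
P(Y)\ge F(x,Y)+\tfrac\rho2\|x-u\|^2+\min_{r\ge0}\big\{\tfrac\rho2r^2-2Lr\big\}.
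$$

So after the first replacement, $P(\bar Y)$ is within $2L^2/\rho$ of its minimum over $\mathcal Y_\sigma$. The count follows. ∎

We call $(x,\bar Y)$ the *reference pair*. For $y\in C_s\setminus\{\bar Y_s\}$, choose $\xi_{s,y}\in\partial_xf_s(x,y)$ and define

$$
b_{s,y}=(\xi_{s,y}-\xi_s)/(2L),\qquad\text{so that}\quad\|b_{s,y}\|\le1 .
$$

A vertex $v$ is *undecided* if some $Y\in\mathcal Y_\sigma$ agrees with $\bar Y$ outside the subtree of $v$, has $y_v\neq\bar y_v$, and satisfies $F(x,Y)\le F(x,\bar Y)+4LRp_v$. A scenario is undecided if it passes through an undecided vertex. Let $\alpha$ be the fraction of undecided scenarios. Let $\mathcal A$ list the vectors $b_{s,y}$ of these scenarios, so that $|\mathcal A|\le\alpha S2^m$.

Let $q$ be the least even integer with $2^{q-m}\ge512k$, and let $M=(2k)^{2q}$. We select a set $V$ of at most $M$ members of $\mathcal A$ such that

$$
\frac1{|\mathcal A|}\sum_{b\in\mathcal A}\langle b,e\rangle^q\le\max_{b\in V}\langle b,e\rangle^q+\Big(\frac{\|e\|}{2k}\Big)^q\qquad\forall e\in\mathbb R^d. \tag{5}
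$$

The selection is the greedy form of Maurey's sampling argument (see Jones, 1992), applied to tensor powers. Let $\bar A$ be the average of $b^{\otimes q}$ over $\mathcal A$. Choose $b_1\dots b_M$ in turn, each minimizing $\|\sum_{l\le i}(b_l^{\otimes q}-\bar A)\|^2$. A uniformly random choice would increase this quantity by at most $1$ in expectation, so the greedy choice increases it by at most $1$. The average of the $b_l^{\otimes q}$ is therefore within $M^{-1/2}$ of $\bar A$. Pairing with $e^{\otimes q}$ gives (5). Only the numbers $\langle b,b'\rangle^q$ are needed for the computation. If $\mathcal A$ is empty, we take $V=\{0\}$.

**Algorithm 1: Processing a Node $\sigma=(u,R,\mathcal Y_\sigma)$**

1. Let $\varepsilon=\mu R^2/32$. Compute a reference pair $(x,\bar Y)$ and the undecided vertices.
2. Record
$$z_L(\sigma)=\min_{Y\in\mathcal Y_\sigma}\Big\{F(x,Y)-\frac{16L^2}{\rho}\operatorname{dist}(Y,\bar Y)^2\Big\}+2\varepsilon .$$
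3. If $\alpha>\rho R/L$, create no children.
4. Otherwise, if $R\le R_j$, *branch on binaries*. Create a child for each feasible fixing of stage $j$ that differs from $\bar Y$ only at undecided vertices. Keep $u$ and $R$.
5. Otherwise, *branch on the ball*. For each $b\in V$ and each integer $i$ with $|i|\le2k$, create the child
$$\Big(x-\frac{iR}{k}\,b,\ \ R\sqrt{1-\tfrac1{2k}},\ \ \mathcal Y_\sigma\Big).$$

Once the values $f_s(x,y)$ are tabulated, every minimization over policies above is a backward recursion on the scenario tree. Its state consists of a vertex and the binary decisions leading to it. In step 2, it also includes the number of scenarios changed below that vertex. The work is polynomial in $T$, $S$ and $2^m$.

The children need not cover their parent. The next proposition shows that $z_L(\sigma)$ accounts for what they leave out. It holds for every $c$.

**Proposition 4.** *Let a processed node $\sigma$ contain an optimal solution $(x^\star,Y^\star)$ of $\mathcal P$. If $z^\star\le z_L(\sigma)$, then some child of $\sigma$ contains $(x^\star,Y^\star)$.*

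*Proof.* Put $e=x-x^\star$, $\theta=\operatorname{dist}(Y^\star,\bar Y)$ and $\Gamma=F(x,Y^\star)-z^\star\ge0$. Also put

$$
H=\frac{2L}S\sum_{s:\,Y_s^\star\ne\bar Y_s}\langle b_{s,Y_s^\star},e\rangle .
$$

The hypothesis $z^\star\le z_L(\sigma)$ implies

$$
16L^2\theta^2/\rho\le\Gamma+2\varepsilon. \tag{6}
$$

*Step 1: a basic inequality.* By (1), $\rho(u-x)-\bar\xi\in\partial g(x)$. Bound $g(x^\star)$ from below using this subgradient and **A1**. Bound $f_s(x^\star,Y_s^\star)$ from below by (1) if $Y_s^\star=\bar Y_s$, and by the subgradient $\xi_{s,Y^\star_s}$ otherwise. The terms in $\bar\xi$ cancel, and we obtain

$$
z^\star\ge F(x,Y^\star)-\rho\langle u-x,e\rangle-H+\tfrac\mu2\|e\|^2-\varepsilon .
$$

Since $2\langle u-x,e\rangle\le\|u-x^\star\|^2-\|e\|^2$, this gives

$$
\tfrac{\rho+\mu}2\|e\|^2+\Gamma\le\tfrac\rho2\|u-x^\star\|^2+H+\varepsilon. \tag{7}
$$

By (6),

$$
H\le2L\theta\|e\|\le8L^2\theta^2/\rho+\rho\|e\|^2/8\le\Gamma/2+\varepsilon+\rho\|e\|^2/8 .
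$$

Substituting in (7) yields $\frac38\rho\|e\|^2+\frac12\Gamma\le\frac12\rho R^2+2\varepsilon$. As $\varepsilon\le\rho R^2/256$,

$$
\|e\|\le2R,\qquad\Gamma\le\rho R^2+4\varepsilon. \tag{8}
$$

*Step 2: the node has children.* At every topmost undecided vertex, apply the change that makes it undecided. The subtrees are disjoint. The result is a policy $Y\in\mathcal Y_\sigma$ with $\operatorname{dist}(Y,\bar Y)=\alpha$ and $F(x,Y)\le F(x,\bar Y)+4LR\alpha$. From $z^\star\le z_L(\sigma)$, (4) and (8),

$$
16L^2\alpha^2/\rho\le\Gamma+3\varepsilon+4LR\alpha\le2\rho R^2+4LR\alpha .
$$

Thus $a=L\alpha/(\rho R)$ satisfies $16a^2\le2+4a$. So $a\le1$, and step 3 of the algorithm does not apply.

*Step 3: disagreements are undecided.* Let $Y^\star$ and $\bar Y$ differ at $v$ and agree at its ancestors. Exchange their restrictions to the subtree of $v$. This produces feasible policies $Y$, from $\bar Y$, and $Y'$, from $Y^\star$. On the domain of $g$,

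$$
F(\cdot,Y)-F(\cdot,\bar Y)=F(\cdot,Y^\star)-F(\cdot,Y').
$$

This function is $2Lp_v$-Lipschitz and is nonpositive at $x^\star$. By (8), it is at most $4LRp_v$ at $x$, so $v$ is undecided. It follows that every scenario with $Y_s^\star\ne\bar Y_s$ is undecided. The two policies agree before stage $j$, so within stage $j$ they differ only at undecided vertices. This proves the proposition when the algorithm branches on binaries.

*Step 4: branching on the ball.* Let $\beta=\max_{b\in V}|\langle b,e\rangle|$ and $B=\max\{\beta,R/k\}\le2R$. By (5) and (8), $\sum_{b\in\mathcal A}\langle b,e\rangle^q\le2|\mathcal A|B^q$. Since $q$ is even, every real $w$ satisfies $w\le2B+w^q/(2B)^{q-1}$. By Step 3, all vectors appearing in $H$ belong to $\mathcal A$. Therefore

$$
H\le4L\theta B+8L\alpha B\,2^{m-q}\le4L\theta B+\frac{16\rho R^2}{512k}=4L\theta B+\varepsilon .
$$

By (6), $4L\theta B\le16L^2\theta^2/\rho+\rho B^2/4\le\Gamma+2\varepsilon+\rho B^2/4$. Substituting in (7), and using $8\varepsilon=\mu R^2/4$, we get

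$$
\|e\|^2\le\Big(1-\frac{3}{4(k+1)}\Big)R^2+\frac{B^2}2 .
$$

Take $b\in V$ attaining $\beta$, and let $i$ be an integer nearest to $k\langle b,e\rangle/R$. Then $|i|\le2k$. Using $\|b\|\le1$ and $B^2\le\beta^2+R^2/k^2$,

$$
\Big\|e-\frac{iR}kb\Big\|^2\le\|e\|^2-\beta^2+\frac{R^2}{4k^2}\le\Big(1-\frac3{4(k+1)}+\frac3{4k^2}\Big)R^2\le\Big(1-\frac1{2k}\Big)R^2 ,
$$

where the last inequality uses $k\ge8$. The child indexed by $(b,i)$ thus contains $(x^\star,Y^\star)$. ∎

The complete method doubles the PH penalty until the recorded bounds certify that no optimal solution was lost. An *$\eta$-estimate* of a policy $Y$ is a value $F(x,Y)\in[z(Y),z(Y)+\eta]$, computed by Proposition 1 with $G=g$ and $\nu=\mu$.

**Algorithm 2: PH with Branching on Balls**

1. Let $k=8$.
2. Starting from the root, build the whole tree by Algorithm 1. Let $z_L$ be the least recorded $z_L(\sigma)$, and let $\mathcal K$ be the set of policies of the candidates.
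3. Let $z_U$ be the least $\varepsilon_0$-estimate over $\mathcal K$, or $+\infty$ if $\mathcal K=\emptyset$.
4. If $z_U>z_L$, double $k$ and go to step 2.
5. For $\eta=\varepsilon_0,\varepsilon_0/2,\dots$, compute $\eta$-estimates of all policies in $\mathcal K$. When one estimate is below all the others by more than $\eta$, return its policy.

The algorithm uses $L$ and $\mu$. It does not use $\phi$ or the distribution of $c$.

**Theorem 2.** *Let problem $\mathcal P$ satisfy **A1** and **A2**.*

*(i) For every $c$, a policy returned by Algorithm 2 is optimal. The algorithm stops whenever the optimal binary policy is unique.*

*(ii) Under **A3**, it stops almost surely. With probability at least $1-1/S$, it solves at most*

$$
S^{O(\kappa\log\kappa\,(m+\log\kappa))},\qquad\kappa=\max\{2,m\phi L^2/\mu\},
$$

*convex subproblems, where the implied constant is absolute. Its remaining arithmetic obeys the same bound, multiplied by a polynomial in $d$ and $T$.*

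*Proof.* *Correctness.* If step 5 is reached, then $z^\star\le z_U\le z_L(\sigma)$ at every processed node. The tree is finite, as counted below. By Proposition 4 and induction from the root, $\mathcal K$ contains every optimal policy. The stopping rule selects the best policy in $\mathcal K$. It is met once $2\eta$ is less than the difference between the two smallest values $z(Y)$, $Y\in\mathcal Y$.

*The final value of $k$.* Every processed node has $R\ge R_j/2$. Indeed, the radius shrinks only when $R>R_j$, it then loses less than half, and $R_t$ is nonincreasing in $t$. In particular, $\varepsilon\ge\varepsilon_0$ at every processed node. Suppose that

$$
16L^2\operatorname{dist}(Y,\bar Y)^2/\rho\le F(x,Y)-z^\star+\varepsilon\qquad\forall Y\in\mathcal Y_\sigma \tag{9}
$$

holds at all processed nodes. Then $z_L\ge z^\star+\varepsilon_0$. By Proposition 4, $\mathcal K$ contains an optimal policy, so $z_U\le z^\star+\varepsilon_0$ and step 5 is reached. For $k\ge16S^2$, inequality (9) holds for every $c$. This proves (i).

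Now assume the event of Theorem 1, which has probability at least $1-1/(2S)$. We show that (9) holds as soon as $k\ge2048\kappa$. Let $\theta=\operatorname{dist}(Y,\bar Y)$.

- If $\theta<16\ell/N_j$, then $\theta\le\mu R/(8L)$. The left side of (9) is at most $\mu R^2/(4k)\le\varepsilon$.
- Otherwise, $Y$ and $\bar Y$ differ only at vertices of probability at most $1/N_j\le\theta/(16\ell)$. By (2) and (4),
$$\frac{16L^2\theta^2}{\rho}\le\frac{\theta^2}{128m\phi}\le F(x,Y)-z^\star+\frac\varepsilon2 .$$

Hence the doubling ends with $k\le4096\kappa$.

*The size of a tree.* Each ball branching multiplies the radius by at most $\exp(-1/(4k))$, and none occurs once $R\le R_T=R_1/S$. A path therefore contains at most $J=\lceil4k\ln S\rceil$ of them, each with at most $(4k+1)M$ children.

A path branches on the binaries of each stage at most once. When it does so for stage $j$, at most $\alpha N_j\le\rho R_jN_j/L=256k\ell$ vertices of that stage are undecided. The number of nodes is thus at most

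$$
(J+m+1)\,\big((4k+1)M\big)^J\,2^{256mk\ell}=S^{O(k\log k\,(m+\log k))}.
$$

Since $L^2/(\mu\varepsilon)\le S^2$, Propositions 1 and 3 show that a node, or an $\varepsilon_0$-estimate, needs $2^mS^{O(1)}$ subproblems. The remaining work per node is polynomial in $d$, $T$, $S$, $2^m$ and $M$.

*The last step.* We use the isolation argument of Beier and Vöcking (2006). Consider a binary variable at a vertex $v$ that takes both values on $\mathcal Y$, and condition on the costs of all other variables. The best objective values with this variable at $1$ and at $0$ differ by a constant plus $p_v$ times its cost. That cost has density at most $\phi/2$. So the two values are within $\eta$ of each other with probability at most $\phi\eta S$.

There are at most $mS$ binary variables. Hence the two best policies are within $\eta$ of each other with probability at most $m\phi\eta S^2$. The optimum is therefore unique almost surely, and its margin exceeds $1/(2m\phi S^3)$ with probability at least $1-1/(2S)$. On that event, step 5 ends with $L^2/(\mu\eta)=O(\kappa S^3)$, at a cost of $(\kappa S)^{O(1)}$ subproblems per candidate. Adding the two failure probabilities proves (ii). ∎

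*Remark 1.* The returned binary policy is exactly optimal. The matching $x$ solves a single strongly convex program, and Proposition 1 computes it to any accuracy. The constants in Theorem 2 are large, and we make no claim of practical efficiency.

## 5. Programs with Continuous Decisions at Every Stage

We now drop strong convexity, and then allow continuous linking decisions throughout the tree. In this section we count exactly solved convex programs, which include evaluations of $z(Y)$. The algorithms are given $\phi$, and they may return a suboptimal policy with small probability.

**Proposition 5.** *Let $\mathcal P$ have $T=2$ and $m_1=0$, and let it satisfy **A2** and **A3**. Let $g$ be closed, proper and convex, with a domain of diameter at most $\Delta$. For $\delta\in(0,1)$, an optimal binary policy can be found with probability at least $1-\delta$ by solving $(2^mS)^{O(n)}$ convex programs, where*

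$$
n=\big\lceil(m\phi L\Delta S)^{2/3}+16\ln(S/\delta)\big\rceil .
$$

*Proof.* Let $\rho=512m\phi L^2$, $\theta_0=n/S$ and $\varepsilon=L^2\theta_0^2/\rho$. A node is now a point $u$, and the root is any point in the domain of $g$. At each node, compute a reference pair over $\mathcal Y$, and list all policies within distance $\theta_0$ of $\bar Y$. Create the children $x-(2L\theta/\rho)b_{s,y}$ for all $s$, all $y\in C_s\setminus\{\bar Y_s\}$ and all $\theta\in\{1/S,\dots,1\}$. Stop at depth $512^2n$, and return the best listed policy.

Each node has at most $2^mS^2$ children and lists at most $(1+2^mS)^n$ policies. Proposition 3 and inequality (7) remain valid with $\mu=0$, and $L^2/(\rho\varepsilon)\le S^2$. This gives the stated count.

Assume the event of Theorem 1 with $\ell=\ln(S/\delta)$. Fix an optimal solution, and use the notation of the proof of Proposition 4. If a node does not list $Y^\star$, then $\theta>\theta_0\ge16\ell/S$. So (2) and (4) give $\Gamma\ge4L^2\theta^2/\rho-\varepsilon/2$. Some vector $b$ appearing in $H$ has $2L\theta\langle b,e\rangle\ge H$. For the corresponding child $u'$, inequality (7) gives

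$$
\frac\rho2\|u'-x^\star\|^2\le\frac\rho2\|e\|^2-H+\frac{2L^2\theta^2}\rho\le\frac\rho2\|u-x^\star\|^2-\frac{2L^2\theta^2}{\rho}+\frac{3\varepsilon}2\le\frac\rho2\|u-x^\star\|^2-\frac\varepsilon2 .
$$

Starting from the root, this can happen at most $\rho\Delta^2/\varepsilon=512^2(m\phi L\Delta S)^2/n^2\le512^2n$ times in succession. Hence some node lists $Y^\star$. ∎

In the general model, each vertex $v$ also carries a continuous decision $x_v$ of arbitrary dimension. With $X_s$ denoting the continuous decisions along scenario $s$, the problem is

$$
\min_{X,\;Y\in\mathcal Y}\ \sum_vp_v\big(g_v(x_v)+\langle c_v,y_v\rangle\big)+\frac1S\sum_{s=1}^Sf_s(X_s,Y_s). \tag{$\mathcal P'$}
$$

**A4.** Each $g_v$ is closed, proper and convex, with a domain of diameter at most $\Delta$. Each $f_s(\cdot,y)$, $y\in C_s$, is convex and $L$-Lipschitz.

**Theorem 3.** *Fix $T\ge2$, $m$, $\phi$, $L$ and $\Delta$, and let $\gamma_T=\frac{4}{3(5^{T-1}-1)}$. Under **A3** and **A4**, an optimal binary policy of $\mathcal P'$ can be found with probability at least $1-1/S$ by solving $\exp(O(S^{1-\gamma_T}\log S))$ convex programs. The bound does not depend on the dimensions of the $x_v$.*

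*Proof.* Let $S_t=S/N_t$ and $r_t=\log_SS_t$, so that $r_1=1$ and $r_T=0$. The identity $\sum_{t<T}5^{t-1}(r_t-5r_{t+1})=1$ gives a stage $j<T$ with $r_j-5r_{j+1}\ge3\gamma_T$. In particular, $N_{j+1}\ge S^{4/5}$.

Enumerate the at most $2^{mN_j}$ feasible fixings of the binary variables in stages $1\dots j$. Each fixing leaves a two-stage problem of the kind in Proposition 5.

- Its first-stage vector collects all $x_v$ of stages $1\dots j$. Its domain has diameter at most $\Delta\sqrt{TN_j}$.
- Its scenarios are the $N_{j+1}$ vertices of stage $j+1$. Each owns the at most $mS_{j+1}$ binary variables of its subtree.
- Its scenario costs are conditional expected costs, minimized over the continuous decisions of the subtree. They are convex and $L$-Lipschitz.
- Its random costs are the original ones multiplied by conditional probabilities, which are at least $1/S_{j+1}$. They satisfy **A3** with parameter $\phi S_{j+1}$.

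Apply Proposition 5 to each of these problems with $\delta=2^{-mN_j}/S$, and return the best result. (If no binary variables remain, one convex program suffices.) All runs succeed with probability at least $1-1/S$. In each run, $n=O(S_{j+1}^{4/3}N_j^{1/3}N_{j+1}^{2/3})$. The logarithm of the total count is therefore

$$
O\big(N_j+nS_{j+1}\log S\big)=O\big(S\,(S_{j+1}^5/S_j)^{1/3}\log S\big)=O(S^{1-\gamma_T}\log S).\qquad∎
$$

## 6. Lower Bounds

We give the algorithm all data except the first-stage cost $g$, whose domain it knows, and we allow it unlimited computation. A *query* is any closed proper convex function $\psi$ of $x$. The answer is the minimizer of $g+\psi$, with the value and subdifferential of $g$ there, or a report of infeasibility. In all instances below this minimizer is unique.

Every convex program involving $g$ in §§4–5 amounts to one query. So does a nodal relaxation with arbitrary branching constraints and cuts, provided that minimizing out the other variables leaves a closed function.

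We hide a shallow well in an almost flat objective. The device is classical (Nemirovski and Yudin, 1983; see Basu et al., 2023, for mixed-integer convex problems). Here the well must preserve convexity and survive the random costs.

**Proposition 6.** *Consider an instance whose first-stage cost $g_0$ is closed and $2\mu$-strongly convex, with domain $[0,a]^d$. Let $F_0(x,Y)$ be its objective after all other continuous decisions are minimized out. Suppose that $|\min_YF_0(x,Y)|\le Z$ on $[0,a]^d$, where $Z$ depends on $c$ and $\mathbb E[Z]\le\bar Z$, with $\bar Z>0$. Then there are*

$$
K\ge\Big(\frac a{110}\sqrt{d\mu/\bar Z}\Big)^d
$$

*$\mu$-strongly convex functions with the same domain and the following property. If a randomized algorithm makes at most $Q$ queries, and finds an optimal binary policy with probability at least $1/2$ for each of them, then $Q+1\ge2K/5$.*

*Proof.* Let $r=13\sqrt{\bar Z/\mu}$. Take a maximal set of points $x^1\dots x^K$ in the box with mutual distances exceeding $2r$. The balls of radius $2r$ around them cover the box, and the unit ball has volume at most $(2\pi\mathrm e/d)^{d/2}$. This gives the bound on $K$. The closed balls $B_i$ of radius $r$ around the $x^i$ are disjoint.

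Let $\omega(x)=(r^2-\|x\|^2)_+^2/(8r^2)$. This function is continuously differentiable, and its Hessian is at most the identity off the sphere $\|x\|=r$. Hence $g_i=g_0-\mu\,\omega(\cdot-x^i)$ is $\mu$-strongly convex. It equals $g_0$ outside $B_i$, and is lower by $\mu r^2/8>20\bar Z$ at $x^i$.

If the minimizer of $g_0+\psi$ lies outside $B_i$, it is a local minimizer of $g_i+\psi$, and hence the global one. Thus each query distinguishes at most one $g_i$ from $g_0$.

Fix the random bits, and fix a vector $c$ with $Z\le10\bar Z$. Run the algorithm on $g_0$ for at most $Q$ queries. For all but $Q$ indices $i$, the run on $g_i$ is identical and has the same output $Y$, if any. Unless $B_i$ contains the minimizer of $F_0(\cdot,Y)$, the value of $Y$ under $g_i$ is unchanged, and so is at least $-Z$. The optimal value under $g_i$ is less than $Z-20\bar Z\le-Z$. The algorithm therefore succeeds for at most $Q+1$ indices. Averaging over $i$, $c$ and the random bits, and using Markov's inequality, gives $1/2\le1/10+(Q+1)/K$. ∎

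**Theorem 4.** *Consider algorithms that make at most $Q$ queries and find an optimal binary policy with probability at least $1/2$ on every instance of a class. Each of the following bounds holds with $m=1$, along an infinite sequence of values of $S$.*

*(a) For two-stage problems $\mathcal P$ under **A1–A3**, with $\kappa$ any fixed positive multiple of $4$: $Q=\Omega(S^{\kappa/16})$.*

*(b) For two-stage problems $\mathcal P$ under **A1–A3**, with $L=\mu=1$ and $\phi=\Theta(S)$: $Q=2^{\Omega(S)}$. In particular, this bound applies to algorithms that must succeed for every $c$.*

*(c) For two-stage problems $\mathcal P'$ under **A3–A4**, with $L=\Delta=1$ and $\phi=2$: $Q=2^{\Omega(S^{2/3})}$.*

*(d) For three-stage problems $\mathcal P'$ under **A3–A4**, with $\Delta=1$, $L=\phi=2$, and every $g_v$ strongly convex with modulus $1/8$: $Q=2^{\Omega(S^{1/3})}$.*

*Proof.* Split $S=dn$ scenarios into $d$ groups of size $n$. Each scenario has one binary variable $y_s$ at its leaf, with cost $c_s$ uniform on $[0,1]$, so that $\phi=2$. For $s$ in group $i$, let $f_s(x,y)=-yx_i$. Let $g_0(x)=\|x\|^2/(2d)$ on $[0,a]^d$, where $a\le1$. Then $L=1$, and we take $\mu=1/(2d)$.

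If $E_i$ is the empirical distribution function of the costs in group $i$, then

$$
\min_YF_0(x,Y)=\frac1d\sum_{i=1}^d\int_0^{x_i}\big(\tau-E_i(\tau)\big)\,d\tau .
$$

Take $Z=\frac1d\sum_i\int_0^a|\tau-E_i(\tau)|\,d\tau$. Since $\mathbb E|\tau-E_i(\tau)|\le\sqrt{\tau/n}$, we may take $\bar Z=a^{3/2}/\sqrt n$. Proposition 6 then applies with

$$
K\ge\big((na)^{1/4}/160\big)^d. \tag{10}
$$

(a) Take $a=1$. Then $\kappa=4d$, and (10) is of order $S^{\kappa/16}$ as $n\to\infty$.

(b) Take $a=1$ and $n=320^4$, so that $K\ge2^d$ with $d=\Theta(S)$. Multiply the objective by $1/(2d)$, and use $x/(2d)$ as the new variable. This makes $L=\mu=1$ and $\phi=4d$.

(c) Let $d$ be a square, and take $a=d^{-1/2}$ and $n=320^4\sqrt d$. Then $\Delta=1$, $K\ge2^d$ and $S=\Theta(d^{3/2})$.

(d) Let $d\ge2$. Place group $i$ below a second-stage vertex with a scalar decision $w_i\in[0,1]$ of cost $\frac14(1+\frac1d)w_i^2$. Let $g_0(x)=\frac14(1-\frac1d)\|x\|^2$ on $[0,1/d]^d$, and take $\mu=1/8$. For $s$ in group $i$, let the scenario cost be $\frac14(x_i-w_i)^2-yw_i$. Continue the square linearly for $|x_i-w_i|>1$, so that this cost is convex and $2$-Lipschitz. On the feasible set, the objective equals

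$$
\frac14\Big\|x-\frac wd\Big\|^2+\frac1d\sum_{i=1}^d\Big(\frac{w_i^2}2+\frac1n\sum_{s\in\text{group }i}(c_s-w_i)y_s\Big).
$$

Let $Z$ be the variable defined above for $a=1$. For every $w$, the minimum of the second term over $Y$ lies in $[-Z,Z]$. The first term is nonnegative and vanishes at the feasible choice $w=dx$. So Proposition 6 applies with box side $1/d$ and $\bar Z=n^{-1/2}$, and it gives $K\ge(n^{1/4}/(320\sqrt d))^d$. With $n=640^4d^2$, we have $K\ge2^d$ and $S=\Theta(d^3)$. ∎

## 7. Conclusion

With Lipschitz recourse, a strongly convex first stage and perturbed binary costs, continuous first-stage variables do not prevent exact solution through convex subproblems. For fixed $m$ and $\kappa$, polynomially many subproblems suffice with high probability, in any dimension. Theorem 4 shows that this fails if the perturbation is removed, if strong convexity is dropped, or if a single continuous linking variable is allowed at each second-stage vertex. In the last two cases, on bounded domains, the complexity is still subexponential in the number of scenarios.

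We have not determined the best dependence on $m$, or the exact subexponential rate for $T\ge3$. Unbalanced trees and hard constraints between the continuous and binary decisions are also outside our results.

## References

Ahmed, S., Tawarmalani, M., and Sahinidis, N. V. (2004). A finite branch-and-bound algorithm for two-stage stochastic integer programs. *Mathematical Programming*, 100(2):355–377.

Atakan, S. and Sen, S. (2018). A progressive hedging based branch-and-bound algorithm for mixed-integer stochastic programs. *Computational Management Science*, 15:501–540.

Bădoiu, M., Har-Peled, S., and Indyk, P. (2002). Approximate clustering via core-sets. In *Proceedings of STOC*, pages 250–257.

Basu, A., Jiang, H., Kerger, P., and Molinaro, M. (2023). Information complexity of mixed-integer convex optimization. In *Proceedings of IPCO*.

Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4):855–881.

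Carøe, C. C. and Schultz, R. (1999). Dual decomposition in stochastic integer programming. *Operations Research Letters*, 24(1-2):37–45.

Dey, S. S., Dubey, Y., and Molinaro, M. (2023). Branch-and-bound solves random binary IPs in poly(n)-time. *Mathematical Programming*, 200:569–587.

Dey, S. S., Molinaro, M., and Xu, J. (2026). Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383.

Dyer, M. E. and Frieze, A. M. (1989). Probabilistic analysis of the multidimensional knapsack problem. *Mathematics of Operations Research*, 14(1):162–176.

Jones, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 20(1):608–613.

Ligthart, K. (2026). Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330.

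Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Rockafellar, R. T. and Wets, R. J.-B. (1991). Scenarios and policy aggregation in optimization under uncertainty. *Mathematics of Operations Research*, 16(1):119–147.

Röglin, H. and Teng, S.-H. (2009). Smoothed analysis of multiobjective optimization. In *Proceedings of FOCS*, pages 681–690.

Romeijnders, W., van der Vlerk, M. H., and Klein Haneveld, W. K. (2016). Total variation bounds on the expectation of periodic functions with applications to recourse approximations. *Mathematical Programming*, 157(1):3–46.

Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463.

van der Laan, N. and Romeijnders, W. (2024). A converging Benders' decomposition algorithm for two-stage mixed-integer recourse models. *Operations Research*, 72(5):2190–2214.

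Vitale, R. A. (1996). The Wills functional and Gaussian processes. *Annals of Probability*, 24(4):2172–2178.

Zhang, P. and Jiang, R. (2026). Generalized dual decomposition. arXiv:2605.14273.

Zhang, S. and Sun, X. A. (2022). Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming*, 196:935–985.
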